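# Universal ALISTA: One Analytic Network Nearly Matches All Norm-Bounded Learned Networks of Its Depth on Every Bounded Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic LISTA (Liu et al., 2019) replaces the learned matrices of an unfolded sparse-recovery network by a matrix computed from the dictionary. We prove a general form of this principle. Fix an i.i.d. signal prior of finite variance, a Gaussian noise level, a depth $K$, a bound $L$ and a tolerance $\epsilon$. There is a single depth-$K$ soft-thresholding network, whose weights are fixed formulas in the dictionary and in random sign masks, with the following property. In every dimension, and for every dictionary of spectral norm at most $L$, its mean squared error per coordinate is at most $\epsilon$ above that of the best depth-$K$ network trained for that dictionary with weights of spectral norm at most $L$. The trained network may have linear width and arbitrary 1-Lipschitz activations, or any width if the activations also have $L$-Lipschitz derivatives. The dictionary need not be incoherent or random, and the analytic network uses it only through a dimension-independent number of matrix-vector products. We extend the result to Lipschitz nonlinear forward models with bounded weights and offsets. If the prior and noise level are unknown, with bounded fourth moments, one training example suffices in high dimension. The proof uses compactness and gives no explicit bound on the size of the analytic network.

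## 1 Introduction

In sparse coding one estimates $x^*\in\mathbb R^M$ from

$$b=Dx^*+\sigma w, \tag{1}$$

where $D\in\mathbb R^{N\times M}$ is a known dictionary, $N\le M$, and $w$ is standard Gaussian noise. LISTA (Gregor & LeCun, 2010) uses $K$ layers

$$x^{(k+1)}=\eta_{\theta^{(k)}}\big(W_1^{(k)}b+W_2^{(k)}x^{(k)}\big), \tag{2}$$

where $\eta_\theta(t)=\operatorname{sign}(t)\max(|t|-\theta,0)$ acts entrywise. Its matrices are fitted to data generated with one particular $D$.

Liu et al. (2019) argued that the matrices need no training. Their network, ALISTA, is

$$x^{(k+1)}=\eta_{\theta^{(k)}}\big(x^{(k)}-\gamma^{(k)}\tilde W^T(Dx^{(k)}-b)\big), \tag{3}$$

where $\tilde W$ is computed from $D$ by coherence minimization. They proved linear convergence for noiseless signals whose sparsity is below a coherence threshold. They also proved that a class of learned networks without false positives converges at most linearly. Finally, they trained an encoder $D\mapsto\tilde W$ so that one network could serve small perturbations of a dictionary.

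These theorems compare orders of convergence. They leave open whether analytic weights attain the *error* of learned weights at a given depth, whether coherence matters for this, and how many dictionaries one network can serve. We address all three questions.

### 1.1 Related work

Chen et al. (2018) proved linear convergence of LISTA, and Chen et al. (2021) reduced ALISTA to three hyperparameters. Ada-LISTA (Aberdam et al., 2020) takes the dictionary as an input and converges linearly on dictionaries that remain incoherent under one trained matrix. All these guarantees need coherence conditions. Gossard & Weiss (2022) observed that a network trained on a family of operators can compete with networks trained on each one.

A second line of work concerns approximate message passing (AMP). Borgerding et al. (2017) found numerically that training an unfolded vector AMP recovers its analytically prescribed matrices. Karan et al. (2024) proved that unrolled networks learn the Bayes AMP denoisers for Gaussian dictionaries. Celentano et al. (2020) proved that Bayes AMP is optimal among first-order methods for Gaussian designs. That class does not allow weight matrices that depend arbitrarily on $D$. The dynamics of first-order methods are also known for certain structured matrices, under delocalization or traffic conditions (Dudeja et al., 2022; Gorini et al., 2026).

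Our proof borrows several tools:

- Gaussian approximation by second-order Poincaré inequalities is due to Chatterjee (2009).
- Removing the linear part of a nonlinearity underlies orthogonal AMP (Ma & Ping, 2017) and covariance formulas for random features (Schröder et al., 2024).
- Probing a matrix with column groups or random signs is classical (Curtis et al., 1974; Bekas et al., 2007). Random labels also break symmetry in graph networks (Sato et al., 2021).
- We use ultraproducts in place of a regularity lemma, in the spirit of Elek & Szegedy (2012).

### 1.2 Motivation and contributions

Training can spend unlimited computation on one dictionary and store the outcome in $\Theta(M^2)$ weights. We show that, at bounded depth and spectral norm, a fixed formula recovers all but $\epsilon$ of the benefit.

**Theorem 1** gives one analytic network that competes, at the same depth, with the best norm-bounded learned network on every bounded dictionary, for a given i.i.d. prior. None of its scalars depends on the dictionary or the dimension. **Proposition 1** shows that the theorem fails without the norm bound, and also without the random masks. **Theorem 2** covers bounded Lipschitz nonlinear models, including generative priors. **Theorem 3** replaces knowledge of the prior and noise level by one training example, under moment bounds and in high dimension.

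The analytic network is larger than (3). We make no optimality claim for (3) itself.

## 2 Universal ALISTA: One Network for All Dictionaries

Write $n=M$. We make $D$ square by appending zero rows. The appended measurements are pure noise, which a decoder can generate itself. For matrices, $\|\cdot\|$ is the spectral norm. All proofs are in the appendix.

### 2.1 Recovery error upper bound

**Assumption 1.** The entries of $x^*$ are i.i.d. from a law $\pi$ of finite variance, independently of $w$, and $\sigma\ge0$.

Bernoulli–Gaussian and Bernoulli–uniform signals are examples. We first define the competitors.

**Definition 1** (Learned networks). The class $\mathcal L(K,L)$ consists of the estimators

$$h^{(0)}=b,\qquad h^{(k)}=\phi^{(k)}\big(A^{(k)}[h^{(0)};\dots;h^{(k-1)}]\big),\qquad \hat x=c+A^{(K+1)}[h^{(0)};\dots;h^{(K)}],$$

where $1\le k\le K$, the vector $c$ and the widths are arbitrary, and:

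- every matrix has spectral norm at most $L$;
- every neuron has its own 1-Lipschitz activation, which may include any bias;
- in each layer, all but at most $Ln$ activations have an $L$-Lipschitz derivative.

Let $\mathcal R^*_{K,L}(D)$ be the infimum of $n^{-1}\mathbb E\|\hat x-x^*\|_2^2$ over this class.

The class contains (2) and (3) whenever their layer matrices have norm at most $L$. It also allows momentum, skip connections and learned shrinkage functions. The infimum is taken separately for each $D$.

**Definition 2** (Analytic weights). Let $S_1,S_2,\dots$ be independent diagonal matrices with i.i.d. uniform $\pm1$ entries, called *masks*. A *formula* is built from $I$, $D$ and the masks by finitely many rational linear combinations, products, transposes and *gates*

$$\Gamma(A)=\operatorname{Diag}\big(\operatorname{clip}(A\mathbf 1)\big),\qquad \operatorname{clip}(t)=t-\eta_1(t).$$

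**Definition 3** (Analytic networks). A *program* $\mathsf P$ of depth $K$ has finitely many channels, each a vector in $\mathbb R^n$. Layer $0$ consists of $b$ and $\mathbf 1$. Each channel of layer $k\in\{1,\dots,K\}$ has the form

$$\eta_1\Big(\sum_u A_uu\Big),$$

where $u$ runs over the channels of earlier layers and the $A_u$ are formulas. The output is a sum $\sum_uA_uu$ over all channels. Put $\mathcal R(\mathsf P,D)=n^{-1}\mathbb E\|\mathsf P(b)-x^*\|_2^2$, where the expectation includes the masks.

A program is a finite expression that can be evaluated on any dictionary of any size. Its weights never depend on $b$. As in LISTA, depth counts the nonlinear layers through which $b$ passes.

**Theorem 1** (Recovery error upper bound). *Fix $\pi$ and $\sigma$ as in Assumption 1, an integer $K\ge0$, $L\ge1$ and $\epsilon>0$. There is a program $\mathsf P$ of depth $K$ such that*

$$\mathcal R(\mathsf P,D)\le\mathcal R^*_{K,L}(D)+\epsilon \tag{4}$$

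*for every $n\ge1$ and every $D\in\mathbb R^{n\times n}$ with $\|D\|\le L$.*

The proof splits every weight matrix into a sparse part and a part with vanishing entries. The second part turns purely nonlinear features into Gaussian ones. The masks recover the sparse connections that the dictionary makes useful, and the other sparse connections only import independent noise. It follows that the residual of the best analytic network is orthogonal to every learned feature of the same depth.

### 2.2 Recovery error lower bounds

Two features of Theorem 1 cannot be removed.

**Proposition 1.** *Let $K=1$ and $\sigma=0$.*

*(a) Let $\pi$ be Bernoulli$(p)$ with $0<p<1$. There are dictionaries $D_n$ with $\|D_n\|\le1$ on which a width-$n$ network with unbounded weights and 1-Lipschitz activations has zero error, while every program has $\liminf_n\mathcal R(\mathsf P,D_n)\ge p(1-p)$.*

*(b) Let $\pi$ be uniform on $[-1,1]$. There are $D$, $L$ and $\epsilon>0$, with $\|D\|\le1$, for which every depth-one program without masks violates (4).*

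### 2.3 No parameters to learn for a new dictionary

Applying a formula to a vector takes a fixed number of products with $D$ or $D^T$ and $O(n)$ other operations. The same holds for a program, so its matrices never need to be stored.

**Table 1.** Trained or designed parameters.

| | LISTA (2) | ALISTA (3) | Theorem 1 |
|---|---|---|---|
| Number of scalars | $\Theta(Kn^2)$ | $2K$ | $C(\pi,\sigma,K,L,\epsilon)$ |
| Fitted to the dictionary | all | all | none |

Conversely, for fixed masks and $\|D\|\le L$, a program belongs to $\mathcal L(K,L')$ for some $L'$ independent of $n$ and $D$. The two families therefore approximate each other's error at every depth, uniformly over bounded dictionaries.

## 3 Convolutional and Nonlinear Models

A convolutional dictionary with filters $d_1,d_2,\dots$ satisfies $\|D\|^2\le\sum_i\|d_i\|_1^2$. Theorem 1 thus gives one program for all image sizes and all filter banks with $\sum_i\|d_i\|_1^2\le L^2$, however coherent their shifts are.

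Linear measurements and independent signal entries are also unnecessary.

**Assumption 2.** Fix integers $r<q$ and Lipschitz functions $\psi_{r+1},\dots,\psi_q$. Let $y^l=\xi^l$, for $l\le r$, be independent standard Gaussian vectors in $\mathbb R^n$, and let

$$y^l=\psi_l\Big(\mu^l+\sum_{l'<l}D_{ll'}\,(y^{l'}-\mathbb Ey^{l'})\Big),\qquad r<l\le q. \tag{5}$$

The signal $x^*$ and the observation $b$ are the vectors $y^l$ at two fixed indices. An *instance* consists of $n$, the matrices $D_{ll'}$ and the vectors $\mu^l$, subject to $\|D_{ll'}\|\le L$ and $\|\mu^l\|_\infty\le L$.

Here $\mu^l$ is the mean preactivation. Subject to these bounds, (5) includes a feed-forward generative prior followed by linear, magnitude-only or clipped measurements. Formulas may now use the $D_{ll'}$ and $\operatorname{Diag}(\mu^l)$ in place of $D$.

**Theorem 2.** *Under Assumption 2, for every $K$, $L$ and $\epsilon>0$ there is one program of depth $K$ that satisfies (4) on every instance.*

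## 4 Robustness to an Unknown Prior

We return to (1), with $D$ already made square. Theorem 1 tolerates any known change of dictionary within the norm bound. A change of prior or noise level can be absorbed with one example.

**Theorem 3.** *Fix $K$, $L$ and $\epsilon>0$. There are depth-$K$ programs $\mathsf P_1,\dots,\mathsf P_q$ and an integer $n_0$ with the following property. Let $n\ge n_0$ and $\|D\|\le L$, and let Assumption 1 hold with $\int t^4\,d\pi(t)\le L$ and $\sigma\le L$. Draw the masks and one training pair $(x',b')$, and select a program minimizing $\|\mathsf P_l(b')-x'\|_2$. Its mean squared error per coordinate on a fresh pair, with the same masks, is at most $\mathcal R^*_{K,L}(D)+\epsilon$. The expectation includes the masks and the training pair.*

This training procedure uses a dimension-independent number of products with $D$ and $D^T$, and no gradients.

## 5 Conclusions and Future Work

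For i.i.d. signals and bounded dictionaries, one analytic network comes within any prescribed error of all norm-bounded learned networks of its depth. The main limitation is quantitative. We have no explicit bound on the number of channels or matrix-vector products, and it may be enormous. The guarantee is also additive, so it concerns a fixed fraction of nonzero entries and does not imply exact recovery. Explicit size bounds, and depths that grow with $n$, remain open.

## A Proof of Theorems 1 and 2

We treat both theorems together, writing $D$ for an instance and $x$ for $x^*$. The symbol $\lim$ denotes the limit in $m$ along a fixed nonprincipal ultrafilter.

### A.1 Reduction to a sequence of instances

**Proposition 2.** *Let $\rho_1,\rho_2,\dots$ be finitely supported distributions on instances. With the infimum over depth-$K$ programs,*

$$\inf_{\mathsf P}\ \lim\ \mathbb E_{D\sim\rho_m}\big[\mathcal R(\mathsf P,D)-\mathcal R^*_{K,L}(D)\big]\le0 .$$

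*Proof of Theorems 1 and 2 from Proposition 2.* Suppose every program violates (4) on some instance. Enumerate the depth-$K$ programs as $\mathsf P_1,\mathsf P_2,\dots$. Let $\mathcal C_m\subset\mathbb R^m$ be the convex hull, over all instances, of the vectors $(\mathcal R(\mathsf P_l,D)-\mathcal R^*_{K,L}(D))_{l\le m}$. This set is bounded.

For a rational probability vector $\lambda$, the average $\sum_l\lambda_l\mathsf P_l$ is a depth-$K$ program. Convexity of the loss gives $\sup_{c\in\mathcal C_m}\lambda^Tc\ge\epsilon$, and continuity extends this to all probability vectors. By the minimax theorem, some $c\in\mathcal C_m$ has all coordinates at least $\epsilon/2$. The weights that express $c$ as a convex combination define $\rho_m$. This sequence contradicts Proposition 2. ∎

The rest of Appendix A proves Proposition 2.

### A.2 The limit space

For each $m$, draw an instance from $\rho_m$ and draw the masks. Together they form the *environment*. Then draw the Gaussian inputs $\xi=(\xi^1,\dots,\xi^r)$ and a uniform site $J\in\{1,\dots,n\}$. For Theorem 1, take $r=2$, let $x$ be an entrywise quantile transform of $\xi^1$, and let $w=\xi^2$.

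The expectation $\mathbb E_\xi$ integrates only $\xi$, and $y^\circ=y-\mathbb E_\xi y$. All objects are sequences in $m$. Constants are uniform in $m$ and in the environment. Closed linear span is written $[\,\cdot\,]$, and $P_G$ is the orthogonal projection onto $G$.

**Vectors.** Sequences of random $n$-vectors with bounded $\mathbb Ey_J^2$, modulo null sequences, form a Hilbert space $\mathbb L$ with $\langle y,z\rangle=\lim\mathbb E[y_Jz_J]$.

**Matrices.** Let $\mathcal M$ consist of the sequences of environment-measurable $n\times n$ matrices with bounded spectral norm. Put $\langle A,B\rangle_\tau=\lim\mathbb E\,n^{-1}\operatorname{Tr}(A^TB)$ and discard null sequences.

We use three standard facts, applied after complexification:

- A tracial ultraproduct of von Neumann algebras is a tracial von Neumann algebra (Brown & Ozawa, 2008, Appendix A).
- The $\|\cdot\|_\tau$-closure $\mathcal B$ in $\mathcal M$ of a unital transpose-closed subalgebra is a von Neumann subalgebra. Its elements have approximants of bounded spectral norm (Kaplansky's density theorem).
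- The orthogonal projection $E_{\mathcal B}$ maps $\mathcal M$ onto $\mathcal B$ (Brown & Ozawa, 2008, Lemma 1.5.11).

By the first fact, the entrywise bounded vectors form the $L^\infty$ space of a probability space. Their closure $L^2\subset\mathbb L$ is its $L^2$ space, so we may treat these vectors as random variables. Applying a Lipschitz function entrywise agrees with composition.

We need four subalgebras of $\mathcal M$:

- $\mathcal A$, the diagonal matrices;
- $\mathcal S$, the closure of the matrices with boundedly many nonzero entries in each row and column;
- $\mathcal N$, the closure of the formulas;
- $\mathcal D=\mathcal A\cap\mathcal N$.

Identify $\mathcal A=L^\infty(\mathfrak a)$ and $\mathcal D=L^\infty(\mathfrak d)$ for $\sigma$-algebras $\mathfrak d\subset\mathfrak a$. On $L^2$, the operator $\mathbb E_\xi$ is $\mathbb E[\,\cdot\mid\mathfrak a]$. By bipartite edge colouring, $\mathcal S$ is the closed span of the matrices $a\Pi$, with $a\in\mathcal A$ and $\Pi$ a permutation matrix. A *selection* is a $0/1$ matrix in $\mathcal M$ with at most one $1$ in each row. Selections lie in $\mathcal S$.

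Call $B\in\mathcal M$ *diffuse* if $B\perp\mathcal S$. Diffuse matrices are preserved by transposition and by multiplication with $\mathcal S$ on either side. The entries of $B$ of magnitude above $t>0$ form a sparse matrix $B'$ with $\|B'\|_\tau^2=\langle B,B'\rangle_\tau=0$. Letting $t\to0$ gives

$$\lim\mathbb E\sum_kB_{Jk}^4=0\qquad\text{for diffuse }B. \tag{6}$$

**Features.** A *smooth network* is a finite list

$$h^l=\big(\phi_l(z^l)\big)^\circ,\qquad z^l=A_{l0}\xi+\sum_{l'<l}A_{ll'}h^{l'},\qquad \phi_l\in\{\sin,\cos\},$$

with matrices in $\mathcal M$. Here $A\xi$ abbreviates $\sum_{s\le r}A^s\xi^s$. Let $\mathcal H_0$ be the space of all outputs $A_0\xi+\sum_lA_lh^l$, and let $\mathcal H$ be its closure.

Elements of $\mathcal H_0$ are centered and have bounded Jacobians in $\xi$. The Gaussian Poincaré inequalities

$$\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2,\qquad \mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E\|\nabla f\|_2^4 \tag{7}$$

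show that $\mathcal H\subset L^2$. They also show that $\operatorname{Cov}(y,z)=\mathbb E_\xi[yz^T]$ lies in $\mathcal M$ for $y,z\in\mathcal H_0$, with

$$\langle y,Az\rangle=\langle\operatorname{Cov}(y,z),A\rangle_\tau,\qquad \|Az\|\le C_z\|A\|_\tau . \tag{8}$$

Hence $\mathcal M$ acts on $\mathcal H$. A *$\mathcal B$-module* is a subspace invariant under $\mathcal B$. For a closed subspace of $\mathcal H$, it suffices to check invariance under a dense subalgebra, by (8) and Kaplansky's theorem. The projection onto a closed $\mathcal B$-module commutes with $\mathcal B$.

Complex vectors below stand for their real and imaginary parts, and covariances are bilinear. Exponents $f,g$ are always real. Uniqueness of characteristic functions gives the following fact.

**(D)** For a linear space $G\subset L^2$ and a $\sigma$-algebra $\mathfrak b$, the functions $ae^{ig}$, with $a\in L^\infty(\mathfrak b)$ and $g\in G$, span a dense subspace of $L^2(\sigma(G,\mathfrak b))$.

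For a linear space $G\subset\mathcal H$, let $\Phi(G)$ be the space of centered elements of $L^2(\sigma(G,\mathfrak a))$. By (D),

$$\Phi(G)=\big[\,a(e^{ig})^\circ:\ a\in\mathcal A,\ g\in G\,\big]\subset\mathcal H .$$

A selection $R$ satisfies $R(e^{ig})^\circ=(e^{iRg})^\circ$. In particular, $\Phi(G)$ is an $\mathcal S$-module whenever $G$ is.

### A.3 What the masks compute

Let $\mathbb B\subset\mathbb L$ be the closure of $\{A\mathbf 1: A\text{ a formula}\}$.

**Lemma 1.**

*(a) $\mathcal N$ is closed under the entrywise product $\odot$.*

*(b) For $A\in\mathcal N$, the matrix $E_{\mathcal S}(A)$ lies in the closed span of the selections in $\mathcal N$. In particular, $E_{\mathcal S}(A)\in\mathcal N$.*

*(c) $L^2(\mathfrak d)\subset\mathbb B$.*

*Proof.* Given finitely many formulas, take $q$ masks that do not occur in them. Their signs colour the sites independently with $Q=2^q$ colours. The diagonal projection $\Delta_c$ onto colour $c$ is a product of matrices $(I\pm S)/2$, so it is a formula.

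(a) We have $\|A\odot B\|\le\|A\|\|B\|$ and $\|A\odot B\|_\tau\le\|A\|_\tau\|B\|$. It therefore suffices to treat formulas $A,B$ of norm at most $1$. The formula $H=\sum_c\Gamma(A\Delta_c)B\Delta_c$ has entries

$$H_{jk}=\operatorname{clip}(A_{jk}+e_{jk})\,B_{jk},$$

where $e_{jk}$ is the sum of $A_{jk'}$ over the sites $k'\ne k$ with the same colour as $k$. Averaging over colours,

$$\mathbb Ee_{jk}^2\le Q^{-1}+2Q^{-2}\big((A\mathbf 1)_j^2+1\big).$$

Since $|A_{jk}|\le1$, $\sum_kB_{jk}^2\le1$ and $\|A\mathbf 1\|_2^2\le n$, we get $\|H-A\odot B\|_\tau^2\le5/Q$.

(b) By continuity, take a formula $A$ of norm at most $1$. If $\psi$ is continuous and vanishes near $0$, the entrywise image $\psi(A)$ lies in $\mathcal N$. This follows from (a) and polynomial approximation of $\psi(s)/s$.

For $s>0$, let $T_s^\pm$ be the entrywise indicator of $\pm A>s$. At each continuity point of the monotone function $s\mapsto\|T_s^\pm\|_\tau$, approximation by continuous functions gives $T_s^\pm\in\mathcal N\cap\mathcal S$. For $t>0$, choose a linear combination $A_t$ of these matrices with $|A-A_t|\le\min(t,|A|)$ entrywise. Then $A_t$ is bounded in $\|\cdot\|_\tau$, and $|\langle A-A_t,a\Pi\rangle_\tau|\le t\|a\|$. Thus $A_t\to E_{\mathcal S}(A)$ weakly as $t\to0$, and $E_{\mathcal S}(A)$ lies in the closed span of these indicators.

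Such an indicator $T$ has at most $s^{-2}$ ones in each row. With fresh colours, obtain the selection $R_c$ from $T\Delta_c$ by erasing every row with more than one $1$. The row counts form the matrix $I\odot(T\Delta_cT^T)\in\mathcal D$ and take finitely many values. The erasure is therefore multiplication by a polynomial in this matrix, so $R_c\in\mathcal N$. Finally, $\|T-\sum_cR_c\|_\tau^2\le s^{-4}/Q$.

(c) Let $a\in\mathcal D$, and let $A$ be a formula with $\|A-a\|_\tau\le t$. For a fresh mask $S$,

$$\|SAS\mathbf 1-(I\odot A)\mathbf 1\|=\|A-I\odot A\|_\tau\le t .$$

Hence $\|SAS\mathbf 1-a\mathbf 1\|\le2t$. ∎

### A.4 The Gaussian part of a network

Call $f\in\mathcal H_0$ *flat* if $\lim\mathbb E\|\nabla^2f_J\|=0$, with derivatives taken in $\xi$. Let $F$ be the closure of the flat vectors, and let $F^\perp=\mathcal H\ominus F$. Then $F$ is an $\mathcal S$-module containing $\mathcal M\xi$.

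For $f=A_0\xi+\sum_lA_lh^l$, define the back-propagation matrices

$$\beta^l=A_l+\sum_{l'>l}\beta^{l'}\operatorname{Diag}\big(\phi_{l'}'(z^{l'})\big)A_{l'l}.$$

They have bounded spectral norm. Writing $\beta^l_j$ for row $j$, the chain rule gives

$$\nabla^2f_j=\sum_l(\nabla z^l)^T\operatorname{Diag}\big(\beta_j^l\odot\phi_l''(z^l)\big)\nabla z^l,\qquad \|\nabla^2f_j\|\le C\sum_l\|\beta_j^l\|_\infty\le C'. \tag{9}$$

**Lemma 2.** *Given $\mathfrak a$, the elements of $F$ are jointly Gaussian and centered. If $F_1\subset F$ is a closed $\mathcal A$-module, then $F_1$ and $F\ominus F_1$ are conditionally independent given $\mathfrak a$.*

*Proof.* Chatterjee (2009, Theorem 2.2) shows that a centered $C^2$ function $g$ of a standard Gaussian vector, with variance $v>0$ and finite fourth moment, satisfies

$$d_{TV}\big(g,N(0,v)\big)\le\frac{2\sqrt5}{v}\,\big(\mathbb E\|\nabla g\|_2^4\big)^{1/4}\big(\mathbb E\|\nabla^2g\|^4\big)^{1/4}.$$

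For flat $f$, put $v=\mathbb E_\xi f_J^2$ and $\kappa=(\mathbb E_\xi\|\nabla^2f_J\|^4)^{1/4}$. Then

$$\big|\mathbb E_\xi e^{if_J}-e^{-v/2}\big|\le\min(v,C\kappa/v)\le\sqrt{C\kappa}.$$

The right side tends to zero in mean, by flatness and (9). Hence $\mathbb E[e^{if}\mid\mathfrak a]=\exp(-\frac12\mathbb E[f^2\mid\mathfrak a])$, and continuity extends this to the linear space $F$. Orthogonal $\mathcal A$-modules have zero conditional covariance, which gives the second claim. ∎

**Lemma 3.** *For $y=A_0\xi+\sum_{l\le q}A_lh^l$, there are $T_l\in\mathcal S$, with $T_q=E_{\mathcal S}(A_q)$, such that $y-\sum_lT_lh^l$ is flat.*

*Proof.* Let $\beta^l$ be the back-propagation matrices of $y-\sum_lT_lh^l$. The matrix $\beta^l+T_l$ depends only on the $T_{l'}$ with $l'>l$. We may therefore choose $T_l=E_{\mathcal S}\big(\mathbb E_\xi(\beta^l+T_l)\big)$ for $l=q,\dots,1$. This makes every $\mathbb E_\xi\beta^l$ diffuse.

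Regard $\beta_j^l$ as a column vector. Its Jacobian is

$$\nabla\beta_j^l=\sum_{l'>l}A_{l'l}^T\Big[\operatorname{Diag}\big(\phi'_{l'}(z^{l'})\big)\nabla\beta_j^{l'}+\operatorname{Diag}\big(\beta_j^{l'}\odot\phi''_{l'}(z^{l'})\big)\nabla z^{l'}\Big].$$

Downward induction gives $\|\nabla\beta_j^l\|_{\rm Fr}\le C$ and $\|\nabla\beta_j^l\|\le C\sum_{l'>l}\|\beta_j^{l'}\|_\infty$. Moreover,

$$\sum_k\|\nabla\beta^l_{jk}\|_2^4\le\|\nabla\beta_j^l\|^2\,\|\nabla\beta_j^l\|_{\rm Fr}^2 .$$

Applying (6) to the mean of $\beta^l$ and (7) to its fluctuation,

$$\lim\mathbb E\|\beta_J^l\|_\infty^4\le C\sum_{l'>l}\lim\mathbb E\|\beta_J^{l'}\|_\infty^2 .$$

All these limits vanish, again by downward induction. Now apply (9). ∎

**Lemma 4.** *If $B$ is diffuse, then $BF^\perp\subset F$.*

*Proof.* Fix a smooth network and put

$$H_l=\Big[\mathcal M\xi+\sum_{l'\le l}\mathcal Mh^{l'}\Big],\qquad F_l=F\cap H_l,\qquad \nu^l=P_{F^\perp}h^l .$$

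We first show that $H_l\subset\Phi(F_l)$. This holds for $l=0$. If it holds for $l-1$, then $h^1,\dots,h^l$ lie in the $\mathcal S$-module $\Phi(F_{l-1})$, and Lemma 3 gives it for $l$. Since $h^l\in\Phi(F_{l-1})$, Lemma 2 also gives $P_Fh^l\in F_{l-1}$.

We now show by induction on $l$ that $B\nu^l\in F$ for all diffuse $B$. Write $B\nu^l=Bh^l-BP_Fh^l$. Apply Lemma 3 to $Bh^l$, where $T_l=0$, and to approximants of $BP_Fh^l\in H_{l-1}$. This yields

$$P_{F^\perp}B\nu^l\in\big[\,\mathcal S\nu^{l'}:l'<l\,\big].$$

For $T\in\mathcal S$ and $l'<l$, the matrix $B^TT$ is diffuse, so $B^TT\nu^{l'}\in F$ by induction. Therefore

$$\langle B\nu^l,T\nu^{l'}\rangle=\langle\nu^l,B^TT\nu^{l'}\rangle=0,$$

and $P_{F^\perp}B\nu^l=0$.

By Lemma 3, the vectors $T\nu^l$ from all smooth networks span a dense subspace of $F^\perp$. Since $BT$ is diffuse, the lemma follows. ∎

### A.5 The space generated by the forward model

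**Lemma 5.** *There is a closed $\mathcal N$-module $Y\subset\mathcal H$, containing $\xi^1,\dots,\xi^r$, with these properties.*

*(a) $P_Y(Cy)=E_{\mathcal N}(C)y$ for $C\in\mathcal M$ and $y\in Y$.*

*(b) $P_FY\subset Y$. With $Z=[\mathcal SY]$, the space $F+Z$ is closed and contains $\mathcal MY$.*

*(c) $L^2(\sigma(F\cap Y,\mathfrak d))=L^2(\mathfrak d)\oplus Y$.*

*Proof.* For $f\in F\cap\mathcal H_0$, put

$$a_f=\exp\big(-\tfrac12\mathbb E[f^2\mid\mathfrak a]\big),\qquad \nu(f)=(e^{if})^\circ-ia_ff .$$

By Lemma 2 and Gaussian integration by parts, $\nu(f)\in F^\perp$. Define subspaces of $\mathcal H_0$ by

$$Y^0=\mathcal N\xi,\qquad Y^{t+1}=Y^t+\operatorname{span}\{A\nu(f):A\in\mathcal N,\ f\in F\cap Y^t\},$$

and let $Y$ be the closure of their union.

**Step 1: covariances.** We show by induction that $\operatorname{Cov}(Y^t,Y^t)\subset\mathcal N$. This is clear for $t=0$. Since $\mathcal M\xi\subset F$, we have $\operatorname{Cov}(\nu(f),\xi^s)=0$. It remains to treat $\operatorname{Cov}(\nu(f),\nu(f'))$ for $f,f'\in F\cap Y^t$. We claim that

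$$\operatorname{Cov}(\nu(f),\nu(f'))=a_f\,\psi\big(\operatorname{Cov}(f,f')\big)\,a_{f'},\qquad \psi(c)=e^{-c}-1+c, \tag{10}$$

with $\psi$ applied entrywise.

By Lemma 4 and (8), the left side is orthogonal to every diffuse matrix, so it lies in $\mathcal S$. The right side lies in $\mathcal S$ because $\psi(c)=O(c^2)$. The two sides have the same inner product with every $a\Pi$, since Lemma 2 gives

$$\mathbb E[\nu(f)\,\nu(\Pi f')\mid\mathfrak a]=a_f\,a_{\Pi f'}\,\psi\big(\mathbb E[f\cdot\Pi f'\mid\mathfrak a]\big).$$

This proves (10). By the induction hypothesis and Lemma 1(a), $a_f,a_{f'}\in\mathcal D$. The entrywise power series for $\psi$ converges in spectral norm, so the right side of (10) lies in $\mathcal N$.

By (8), $\langle y',Cy\rangle=\langle y',E_{\mathcal N}(C)y\rangle$ for $y,y'\in Y^t$. Continuity gives (a).

**Step 2: splitting.** For $C\in\mathcal M$,

$$C\nu(f)=\big(C-E_{\mathcal S}C\big)\nu(f)+(E_{\mathcal S}C)\nu(f). \tag{11}$$

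The first term is in $F$ by Lemma 4, and the second is in $F^\perp$. Let $f\in F\cap Y^t$. If $C\in\mathcal N$, both terms lie in $Y^{t+1}$ by Lemma 1(b). Thus $P_F$ preserves each $Y^t$, and hence $Y$ and $Z$. So $F+Z=F\oplus(Z\cap F^\perp)$ is closed. For general $C$, (11) gives $\mathcal MY\subset F+Z$. This proves (b).

**Step 3: measurability.** Take $C\in\mathcal N$ in (11). The first term lies in $F\cap Y$. By Lemma 1(b) and (8), the second is a limit of combinations of vectors $R\nu(f)=\nu(Rf)$, with $R\in\mathcal N$ a selection. Here $Rf\in F\cap Y^t$ and $a_{Rf}\in\mathcal D$. Hence every element of $Y$ is $\sigma(F\cap Y,\mathfrak d)$-measurable.

Conversely, for $a\in\mathcal D$ and $f\in F\cap Y^t$,

$$ae^{if}=aa_f+a\big(\nu(f)+ia_ff\big)\in\mathcal D+Y .$$

Such $f$ are dense in $F\cap Y$ by Step 2, so (D) gives (c). ∎

Part (c) shows that $(e^{iy})^\circ\in Y$ for $y\in Y$. It also gives

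$$x^\circ,\ b^\circ\in Y,\qquad \mathbb E_\xi x,\ \mathbb E_\xi b\in\mathbb B. \tag{12}$$

For Theorem 1, $x$ is a square-integrable function of $\xi^1$, we have $b^\circ=Dx^\circ+\sigma\xi^2$, and the two means are multiples of $\mathbf 1$ and $D\mathbf 1$. For Theorem 2, induction along (5) places every $y^l$ in $L^2(\mathfrak d)\oplus Y$, and Lemma 1(c) applies.

The next lemma says that a sparse connection either duplicates an analytic one or carries independent noise. Put

$$X=[\mathcal AY],\qquad F''=F\ominus(F\cap X).$$

By Lemma 5(c), $X\subset\Phi(F\cap X)$. By Lemma 2, $X$ and $\Phi(F'')$ are therefore conditionally independent given $\mathfrak a$.

**Lemma 6.** $F+Z\subset X\oplus\Phi(F'')$.

*Proof.* The right side is a closed $\mathcal A$-module containing $F$. It suffices to show that it contains $\Pi y$ for every permutation $\Pi$ and every $y\in Y$.

For a selection $R\in\mathcal N$, let $p_R\in\mathcal A$ indicate the rows in which $R$ and $\Pi$ agree. Let $p$ be the essential supremum of the $p_R$. It is a countable disjoint sum of indicators $p_l\le p_{R_l}$. Hence $p\Pi y=\sum_lp_lR_ly\in X$.

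Put $\Pi'=(1-p)\Pi$. For $a\in\mathcal A$, the matrix $a\Pi'$ is orthogonal to every selection in $\mathcal N$. By Lemma 1(b), it is orthogonal to $E_{\mathcal S}(\mathcal N)$. As it lies in $\mathcal S$, it is orthogonal to $\mathcal N$. Lemma 5(a) now gives $\Pi'Y\perp X$, so $\Pi'(F\cap Y)\subset F''$. Since $Y\subset\Phi(F\cap Y)$ and $\Pi'$ is a selection, $\Pi'y\in\Phi(F'')$. ∎

### A.6 Analytic residuals are orthogonal to learned features

Define the analytic and the learned features of depth $k$ by

$$U_0=[\mathcal Nb^\circ],\qquad U_{k+1}=[\,\mathcal N(e^{iu})^\circ:u\in U_k\,],$$

$$V_0=[\mathcal Mb^\circ],\qquad V_{k+1}=[\,\mathcal M\,\Phi(V_k)\,].$$

Both sequences increase, because $(e^{itu})^\circ/(it)\to u$ as $t\to0$. Also $U_k\subset Y\cap V_k$. Put $Y_k=Y\ominus U_k$. Lemma 5(a) gives $P_Y(\mathcal MU_k)\subset U_k$, so

$$[\mathcal MY_k]\perp[\mathcal MU_k]. \tag{13}$$

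**Proposition 3.** *$Y_k\perp V_k$ for every $k$.*

*Proof.* Let $G_k=V_k\cap(F+Z)$. We prove together by induction that

$$\text{(i) } V_k\subset\Phi(G_k),\qquad\text{(ii) } Y_k\perp V_k .$$

For $k=0$, these follow from Lemma 5(b) and (13).

Assume both for $k$. By (i), $\Phi(V_k)=\Phi(G_k)$. So $V_{k+1}$ is the closed span of the vectors $Ch$, where $C\in\mathcal M$, $h=(e^{ig})^\circ$ and $g\in G_k$. Fix such $C$, $g$ and $h$.

**Step 1: removing the linear part.** Put

$$F'=F\ominus(F\cap Z),\qquad \alpha=i\,\mathbb E[e^{ig}\mid\mathfrak a],\qquad h'=h-\alpha g\in\Phi(V_k).$$

We have $F+Z=F'\oplus Z$. By Lemma 5(c), $Z\subset\Phi(F\cap Z)$, so $F'$ is conditionally independent of $Z$. Split $g$ into its components in $F'$ and $Z$. Gaussian integration by parts gives

$$\mathbb E[f'e^{ig}\mid\mathfrak a]=\alpha\,\mathbb E[f'g\mid\mathfrak a]\qquad\text{for } f'\in F' .$$

Thus $h'\perp F'$, and so $P_Fh'\in Z$.

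**Step 2: proof of (i) for $k+1$.** With $B=C-E_{\mathcal S}C$, write

$$Ch=C\alpha g+(E_{\mathcal S}C)h'+Bh'.$$

The first two terms lie in $\Phi(V_k)=\Phi(G_k)$. The third lies in $V_{k+1}$. It equals $BP_{F^\perp}h'+BP_Fh'$, which lies in $F+Z$ by Lemmas 4 and 5(b). Hence $Bh'\in G_{k+1}$, and $Ch\in\Phi(G_{k+1})$.

**Step 3: $Y_{k+1}\perp\Phi(V_k)$.** By Lemma 6, $g=g'+g''$ with $g'=P_Xg$ and $g''\in\Phi(F'')$. By (13),

$$X=[\mathcal AU_k]\oplus[\mathcal AY_k].$$

By (ii), $g$ is orthogonal to the second summand, so $g'\in[\mathcal AU_k]$.

Let $y\in Y_{k+1}$ and $a\in\mathcal A$. Conditional independence gives

$$\mathbb E[y\,ae^{ig}]=\mathbb E\big[y\,a'(e^{ig'})^\circ\big],\qquad a'=a\,\mathbb E[e^{ig''}\mid\mathfrak a].$$

The vector $a'(e^{ig'})^\circ$ lies in $\Phi(U_k)\subset[\mathcal AU_{k+1}]$. The expectation therefore vanishes by (13). Since $a$ and $g\in G_k$ were arbitrary, the claim follows.

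**Step 4: proof of (ii) for $k+1$.** For $y\in Y_{k+1}\subset Y_k$,

$$\langle y,Ch\rangle=\langle y,C\alpha g\rangle+\langle C^Ty,h'\rangle .$$

The first term vanishes by (ii). We have $C^Ty\in F'\oplus Z$ by Lemma 5(b), and $h'\perp F'$. So the second term equals $\langle P_ZC^Ty,h'\rangle$.

By (13), $Z=[\mathcal SU_{k+1}]\oplus[\mathcal SY_{k+1}]$, and $C^Ty$ is orthogonal to the first summand. Hence $P_ZC^Ty\in[\mathcal SY_{k+1}]$. By Step 3, this space is orthogonal to the $\mathcal S$-module $\Phi(V_k)$, which contains $h'$. The second term vanishes too. ∎

### A.7 Returning to finite networks

**Lemma 7.** *Choose a network in $\mathcal L(K,L)$ for each $m$ and each instance. Its output satisfies $\hat x^\circ\in V_K$.*

*Proof.* Measure vectors of any length by $(\lim\mathbb E\,n^{-1}\|\cdot\|_2^2)^{1/2}$. We show by induction that $[h^{(0)};\dots;h^{(k)}]^\circ$ can be approximated arbitrarily well by vectors $Tu$. Here $u$ stacks finitely many elements of $V_k$, and $T$ is an environment-measurable rectangular matrix of bounded spectral norm. The case $k=0$ is immediate, and the case $k=K$ proves the lemma.

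Let $z$ be the next preactivation, and put

$$\psi_j(s)=\phi_j(s+\mathbb E_\xi z_j)-\phi_j(\mathbb E_\xi z_j).$$

By induction, $z^\circ$ is close to some $Tu$, where $u$ has $q$ blocks. The centered layer is then equally close to $\psi(Tu)^\circ$.

Fix $\delta>0$. Call neuron $j$ *large* if row $j$ of $T$ has $\|T_j\|_2>\delta$, or if its activation is one of the at most $Ln$ exceptions in Definition 1. Since $\sum_j\|T_j\|_2^2\le qn\|T\|^2$, the large neurons fit into boundedly many $n$-vectors. Each has the form $(\psi_j(v_j))_j^\circ$ with $v\in V_k$.

On any interval $[-t,t]$, the 1-Lipschitz functions vanishing at $0$ have finite uniform nets. Assigning each site to a member of the net is an $\mathfrak a$-measurable choice. The error from $|v|>t$ tends to zero as $t\to\infty$, because $v\in L^2$. So these $n$-vectors lie in $\Phi(V_k)\subset V_{k+1}$.

For the other neurons, replace $\psi_j(s)$ by $\psi_j'(0)s$. The result is a bounded matrix applied to $u$. The remainder $e_j$ is 2-Lipschitz and satisfies $|e_j(s)|\le Ls^2/2$. Before choosing $\delta$, approximate $u$ by a stack $u'$ of elements of $\mathcal H_0$. This changes the remainder by at most $2\|T\|\|u-u'\|$. By (7),

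$$\frac1n\sum_{j\text{ not large}}\mathbb E_\xi\, e_j(T_ju')^2\le\frac Cn\sum_{j\text{ not large}}\|T_j\|_2^4\le Cq\|T\|^2\delta^2,$$

with $C$ independent of $\delta$. Taking $\delta$ small completes the induction. ∎

**Lemma 8.** *The closure $O_k\subset\mathbb L$ of the outputs of depth-$k$ programs contains $\mathbb B+U_k$.*

*Proof.* The space $O_k$ is linear, contains $\mathbb B$, and is invariant under formulas. Hence $O_k\cap\mathcal H$ is an $\mathcal N$-module. By (12), $b^\circ\in O_0$, so $U_0\subset O_0$.

Let $u\in U_k\subset O_k$. For real $s$ and $t$, the ramp $\operatorname{clip}(su+t\mathbf 1)$ lies in $O_{k+1}$. Combinations of ramps and constants give every continuous piecewise linear function with finitely many pieces that is constant outside an interval. Thus $e^{iu}\in O_{k+1}$. By Lemmas 5(c) and 1(c), $\mathbb E_\xi e^{iu}\in L^2(\mathfrak d)\subset\mathbb B$. Therefore $(e^{iu})^\circ\in O_{k+1}\cap\mathcal H$, and $U_{k+1}\subset O_{k+1}$. ∎

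*Proof of Proposition 2.* For each $m$ and each instance, choose a learned network $\hat x$ whose error is within $1/m$ of $\mathcal R^*_{K,L}$. Put $u=P_{U_K}x^\circ$.

By (12), $x^\circ-u\in Y_K$. By Proposition 3, $u$ is therefore also the projection of $x^\circ$ onto $V_K$. Lemma 7 gives

$$\|x-(\mathbb E_\xi x+u)\|^2=\|x^\circ-u\|^2\le\|x^\circ-\hat x^\circ\|^2\le\|x-\hat x\|^2=\lim\mathbb E_{D\sim\rho_m}\mathcal R^*_{K,L}(D).$$

By (12) and Lemma 8, $\mathbb E_\xi x+u$ is a limit of outputs of depth-$K$ programs. ∎

## B Proof of Proposition 1

**(a)** Let the only nonzero row of $D_n$ be the first, equal to $(2^{-1},\dots,2^{-n})$. Then $2^nb_1$ is an integer whose binary digits are the entries of $x^*$. Each digit extends from the integers to a 1-Lipschitz function. One hidden layer with input weights $2^n$ therefore recovers $x^*$.

A fixed program is $C$-Lipschitz in $b$, uniformly in $n$ and the masks. Given the masks, its output has total variance at most $C^2\operatorname{Var}(b_1)\le C^2$. Centering and the triangle inequality give

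$$\mathcal R(\mathsf P,D_n)^{1/2}\ge\sqrt{p(1-p)}-C/\sqrt n .$$

**(b)** Take $n=3$ and $D=I-\frac13\mathbf 1\mathbf 1^T$. Then $b$ lies in the plane $b_1+b_2+b_3=0$, and its density is bounded below near the origin. Given $b$, we have $x^*=b+t\mathbf 1$ with $t$ uniform on $[-1-\min_jb_j,\ 1-\max_jb_j]$. Hence

$$\mathbb E[x_1^*\mid b]=b_1+\tfrac12\operatorname{median}(b).$$

Every formula without masks lies in the span of $I$ and $\mathbf 1\mathbf 1^T$. So the first output coordinate of such a depth-one program has the form $f_1(b_1)+f_2(b_2)+f_3(b_3)$. The operator

$$(\partial_1-\partial_2)(\partial_1-\partial_3)(\partial_2-\partial_3)$$

acts on the plane and annihilates these sums. It also annihilates their $L^2$ limits, as distributions near the origin.

Near a point with $b_1=b_2<b_3$, the median is $\frac12(b_1+b_2)+\frac12|b_1-b_2|$. The operator sends this to a nonzero multiple of the derivative of a Dirac mass along $b_1=b_2$. The posterior mean thus has positive $L^2$ distance from these sums. So all programs without masks exceed the Bayes risk by at least some $2\epsilon>0$.

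By (D), one-layer networks with sinusoidal activations approximate the posterior mean. Hence $\mathcal R^*_{1,L}(D)$ tends to the Bayes risk as $L\to\infty$. Take $L$ large. ∎

## C Proof of Theorem 3

**Step 1: a finite list.** The admissible pairs $(\pi,\sigma)$ form a compact set, when priors are compared in the Wasserstein distance $W_2$. The networks in $\mathcal L(K,L)$ share a Lipschitz constant. Each program is also Lipschitz, uniformly in $n$, $D$ and the masks. Coupling signals entrywise shows that $\mathcal R^*_{K,L}(D)^{1/2}$ and $\mathcal R(\mathsf P,D)^{1/2}$ are bounded Lipschitz functions of $(\pi,\sigma)$, uniformly in $n$ and $D$.

Apply Theorem 1 with tolerance $\epsilon/4$ at each pair. The resulting program has excess error at most $\epsilon/2$ on a neighbourhood of that pair. A finite subcover gives $\mathsf P_1,\dots,\mathsf P_q$ with

$$\min_l\mathcal R(\mathsf P_l,D)\le\mathcal R^*_{K,L}(D)+\epsilon/2$$

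for all admissible $\pi$, $\sigma$, $n$ and $D$.

**Step 2: one example identifies a good program.** Condition on the masks, and put

$$\ell_l=n^{-1/2}\|\mathsf P_l(b')-x'\|_2,\qquad r_l=(\mathbb E\ell_l^2)^{1/2}\le C .$$

By compactness, for each $\delta>0$ there is $C_\delta\ge1$ such that every admissible prior is within $W_2$-distance $\delta$ of a $C_\delta$-Lipschitz image of $N(0,1)$. So $\ell_l$ is within $C\delta$, in $L^2$, of a $(CC_\delta/\sqrt n)$-Lipschitz function of a standard Gaussian vector. By (7), its standard deviation is at most

$$s=C\big(\delta+C_\delta/\sqrt n\big).$$

It follows that $\mathbb E|\ell_l-r_l|\le2s$.

The selected index $\hat l$ satisfies $r_{\hat l}\le\min_lr_l+2\max_l|\ell_l-r_l|$. Using $r_l\le C$, and averaging over the training pair and the masks,

$$\mathbb E\,r_{\hat l}^2\le\min_l\mathcal R(\mathsf P_l,D)+8Cqs .$$

The left side is the error on a fresh pair. Choose $\delta$, and then $n_0$, so that $8Cqs\le\epsilon/2$. ∎
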